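# Optimal Layout of Transshipment Facilities for Random Customers on a Rectilinear Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the optimal cost of a transshipment system on the rectilinear plane falls below that of the elongated hexagons of Xie and Ouyang, when uniform demand is replaced by Poisson customers at known positions. The cost consists of facility set-up, outbound delivery and one inbound tour charged by length. We fix the cost coefficients, let the region grow to the whole plane, and then let the mean number $\nu$ of customers per hexagon grow. We give a construction and a matching lower bound for every cost ratio. For all ratios but two, the relative saving is $(\gamma+o(1))\log\nu/\nu$ with an explicit $\gamma$. For the remaining two it has the much larger order $\nu^{-2/3}$. One exception is zero inbound cost. The other is a single positive inbound cost, at which zigzag tours tie with straight ones and their service strips can slide past each other.

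## 1. Introduction

Continuous models of logistics systems replace individual customers by a demand density. In such a model, Xie and Ouyang (2015) located transshipment facilities that serve customers directly and are replenished along one tour. Under the rectilinear ($L_1$) metric they found that the optimal service regions are squares when inbound cost is negligible, and elongated hexagons otherwise. Under the Euclidean metric they left a gap of 0.3%, and Chen and Xie (2026) have since proved their hexagons asymptotically optimal at any fixed facility density. With continuous demand, these layouts cannot be improved.

Actual demand sits at points, such as households or logging sites. A planner who knows those points can bend the layout toward them and pay less than the continuous formula. This paper determines how much less under the $L_1$ metric.

The model is as follows. A facility costs $f>0$, the inbound tour costs $C\ge0$ per distance, and outbound delivery costs $c>0$ per demand-distance. Customers form a homogeneous Poisson process. Each has demand $\lambda_0$, and the mean demand per area is $\lambda$. A *layout* $P$ is a cyclic sequence of facilities $p_1,\dots,p_N$, chosen after the customers are seen. As $\Omega$ runs through growing $L_1$ balls, the optimal cost per area is

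$$z=\lim\frac1{|\Omega|}\,\mathbb E\min_P\Big\{fN+C\sum_i\|p_{i+1}-p_i\|_1+c\lambda_0\sum_{X\in\Omega}\min_i\|X-p_i\|_1\Big\},\tag{1}$$

where $X$ ranges over the customers. The limit exists because tours of adjacent translates of $\Omega$ can be joined at cost $O(\operatorname{diam}\Omega)$ each.

We charge the tour by total length, as Carlsson and Jia (2015) and Chen and Xie (2026) do. The objective displayed by Xie and Ouyang uses length per facility. This gives the same family of hexagons, but a different correspondence between costs and shapes.

Let $z^*$ be the optimal cost per area under continuous demand. The optimal hexagon is described by the unique $\delta\in[0,1)$ with

$$\frac{C^3}{c\lambda f^2}=\frac{9\delta^6}{4(1-\delta)^4(1+2\delta)^2}.\tag{2}$$

A side crossed by the tour subtends an angle $2\alpha$ at the facility, where $\tan\alpha=\delta/(1-\delta)$. Let $\nu$ be the mean number of customers in one hexagon, and let $S=1-z/z^*$ be the relative saving.

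Earlier work on random customers concerns the leading term of the cost. On the routing side, this goes back to Beardwood et al. (1959). On the location side, Fisher and Hochbaum (1980) found the order of the planar $K$-median cost. Papadimitriou (1981) and Zemel (1984) showed that the honeycomb is asymptotically optimal when each median has enough customers. We know of no earlier second-order result for (1).

Our approach borrows from two other subjects. The balance between a random gain and the cost of deforming a lattice is the heuristic of Larkin (1970) and Imry and Ma (1975). A logarithm of similar origin occurs in random matching (Ajtai et al., 1984). For quadratic matching cost, its coefficient was predicted through linearization by Caracciolo et al. (2014) and proved by Ambrosio et al. (2019).

This paper proves that, for fixed $\delta$ and $\nu\to\infty$,

$$S=\begin{cases}\Theta(\nu^{-2/3}),& C=0\ \text{ or }\ 64C^3=9c\lambda f^2,\\[4pt] \left(\dfrac{1+\delta}{2\pi}\sqrt{\dfrac{1-\delta}{1+3\delta}}+o(1)\right)\dfrac{\log\nu}{\nu},&\text{otherwise.}\end{cases}\tag{3}$$

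The exceptional cases are $\delta=0$ and $\delta=\frac12$, that is, $\alpha=0$ and $\alpha=45^\circ$. The cost lower bounds cover any number of facilities, in any positions and any visiting order.

Section 2 studies the layouts that are optimal for continuous demand. Section 3 reduces the lower bounds to estimates on one box. Section 4 treats the two exceptional cost ratios and Section 5 treats all others. Section 6 concludes. The lemmas are proved in Appendix A.

## 2. Spatial Configuration under Continuous Demand

Put $a=1-\delta$, $A=1-\delta^2$ and $f_\delta=\frac13-\delta^2+\frac23\delta^3$. Define $s_0$ by $4f=c\lambda s_0^3f_\delta$, so that $4C=c\lambda s_0^2\delta^2$ by (2). We use the coordinates $(x_1+x_2,\,x_1-x_2)/s_0$ and the cost unit $c\lambda s_0^3/4$. Distances are then measured in the maximum norm $\|\cdot\|$, the region is $\Omega=[0,T]^2$, and the cost is

$$Z(P)=f_\delta N+\delta^2\sum_i\|p_{i+1}-p_i\|+\int_\Omega2\operatorname{dist}(x,P)\,d\mu(x).$$

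Here $\mu$ puts mass $1/n$ on each point of a Poisson process of intensity $n$.

Throughout, $n$ is large. Constants $K$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\delta$ and on parameters declared fixed. Boundary terms $O(T)$ may also depend on $n$.

Let $d_P=\min\{2,\,2\operatorname{dist}(\cdot,P)\}$. Let $Z_0(P)$ be the cost with its last term replaced by $\int_\Omega d_P\,dx$. Define the *random gain* by

$$G(h)=\int h\,(dx-d\mu),\qquad G_B(P)=G(d_P1_B).$$

Then $Z\ge Z_0-G_\Omega$, with equality when $\operatorname{dist}(\cdot,P)\le1$ on $\Omega$.

The *$s$-square* of a facility is the open axis-parallel square of side $s$ centered on it. The facilities whose $s$-squares contain $x$ split into maximal runs of consecutive stops. Let $m_s(x)$ be the number of runs, and put

$$W(x)=\int_0^1(m_s(x)-1)_+\,ds,\qquad \psi(v)=f_\delta-\tfrac13+\delta^2\|v\|+\int_0^1(s-|v_1|)_+(s-|v_2|)_+\,ds.$$

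When $\delta=0$ the tour is irrelevant. In that case we count each facility as its own run and set $\psi=0$.

**Definition 1.** The *excess* $\mathcal E=\mathcal E_P$ is the measure with density $W+(d_P-1)_+$, together with a mass $\frac12\psi(p_{i+1}-p_i)$ at each end of each tour edge.

The next lemma uses the same count of runs as Lemma 3 of Chen and Xie (2026), but keeps all the slack.

**Lemma 1.** *For any bounded region $\Omega$ and any layout, there is $\vartheta\in[0,\frac13]$ with*

$$Z_0(P)=|\Omega|+\sum_i\psi(p_{i+1}-p_i)+\int_{\mathbb R^2}W+\int_\Omega(d_P-1)_++\int_{\mathbb R^2\setminus\Omega}(1-d_P)_+-\vartheta.\tag{4}$$

*If $\delta>0$ and $\|v\|=a+\varepsilon\le1$, then*

$$\psi(v)=\delta\varepsilon^2-\tfrac13\varepsilon^3+\tfrac12(\delta-\varepsilon)^2\,\big||v_1|-|v_2|\big|,\tag{5}$$

*while $\psi(v)\ge\frac23\delta^3$ for $\|v\|\ge1$. A unit square contains $O(1+\mathcal E(E))$ facilities, where $E$ is its 1-neighborhood.*

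For $\delta>0$, therefore, $\psi$ is nonnegative and vanishes only at $(\pm a,\pm a)$. In all cases,

$$Z(P)\ge T^2+\mathcal E(\Omega)-G_\Omega(P)-\tfrac13.\tag{6}$$

Call a locally finite family of two-way infinite routes *perfect* if its excess is zero. Let $\Lambda$ be the lattice generated by $v_1=(1,-\delta)$ and $v_2=(-\delta,1)$, routed along $v_3=v_1+v_2=(a,a)$. For $\delta>0$, the unit squares of each route form a staircase strip. These strips tile the plane, as in the notched-square tiling of Stein (1990). For $\delta=0$ the squares themselves tile.

Hence $\Lambda$ is perfect, and $z^*=1$ in our units. The service regions $V_i$, $i\in\Lambda$, are those of Xie and Ouyang. They have area $A$, so $\nu=An$.

When $\delta=\frac12$, we give each facility three *tiles*: the quarters of its unit square other than the one facing the previous stop. When $\delta=0$, its one tile is the whole unit square. Tiles have side $a$ in both cases.

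**Lemma 2.** *Let $\delta>0$.*

*(i) If the excess of $P_k$ on $[-k,k]^2$ tends to zero, then a subsequence converges locally, with its tour edges, to a perfect layout.*

*(ii) If $\delta\ne\frac12$, every perfect layout is a translate of $\Lambda$ or of its mirror image.*

*(iii) Let $\delta=\frac12$. Suppose two perfect layouts have the same tiles, and the same facilities in $\{x_1+x_2<0\}$. If the origin is a facility of one, it is a facility of the other.*

## 3. Localizing the Random Gain

We need two probabilistic tools. The first is standard Poisson concentration (see Wu, 2000). The second adapts the vector contraction argument of Maurer (2016). All families below are separable in the uniform norm, so their suprema are measurable.

**Lemma 3.** *Let $U=\sup_h[G(h)-\Pi(h)]$, where $\Pi\ge0$ is deterministic and the functions $h$ are bounded by $H$ and supported on a square of side $\ell\ge1$. Put $\sigma=H\ell/\sqrt n$. Then*

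$$\mathbb E(U-\mathbb EU-b)_+\le\sigma e^{-b/\sigma}.$$

*For $k$ such variables with $\log k\le n\ell^2$, we have $\mathbb E\max_jU_j\le\max_j\mathbb EU_j+2\sigma\sqrt{\log k}$.*

**Lemma 4.** *Let disjoint cells be indexed by a $k\times k$ grid. Consider uniformly bounded functions $h$ on their union, all vanishing outside a fixed set that meets each cell in area at most $\epsilon\le1$. Suppose each $h$ comes with a bounded number of "features" $F^j$, which map the grid to $[-H,H]$, such that*

$$|h(x)-h'(x)|\le K\max_j|F^j(i)-F'^j(i)|\quad\text{for }x\text{ in cell }i.$$

*Let $D_j$ be a sum of squared nearest-neighbor increments. Then for $y>0$,*

$$\mathbb E\sup_h\Big[G(h)-y\sum_jD_j(F^j)\Big]\lesssim\begin{cases}\dfrac{\epsilon k^2\log 2k}{yn}+\dfrac{Hk}{\sqrt n},&\text{if each }D_j\text{ uses both grid directions},\\[8pt]\dfrac{k^3}{yn}+\dfrac{Hk^{3/2}}{\sqrt n},&\text{if each }D_j\text{ uses one direction}.\end{cases}$$

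These two cases lead to the two rates in (3).

A *box* $B$ is a half-open square whose side $\ell\ge1$ is a power of two. Let $B^+$ be its concentric dilation by a fixed odd integer $R$, chosen later. Call $P$ *$\beta$-regular* on $B$ if $\mathcal E(B^+)\le\beta$, and put

$$U_B=\sup\{G_B(P):P\text{ is }\beta\text{-regular on }B\}.$$

A bound on $U_B$ also controls the layouts that are not regular.

**Lemma 5.** *Let $B_0$ be a box of side $L$, and let $b\ge L/\sqrt n+Kn^{-1/4}$. Suppose $\mathbb EU_B\le b\ell/L$ for all boxes of side $\ell\le L$. Then there is a random $Y\ge0$ with $\mathbb EY\lesssim L/\sqrt n$ such that every $P$ that is not $\beta$-regular on $B_0$ satisfies*

$$G_{B_0}(P)\le K(b/\beta)\,\mathcal E(B_0^+)+Y.$$

Now tile $\Omega$ with boxes of side $L$. Those with $B^+\not\subset\Omega$ contribute $O(T)$, and each point lies in at most $R^2$ of the sets $B^+$. By (6), for $0<\eta\le1$ and identically distributed $Y_B$,

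$$G_B(P)\le(1-\eta)\mathcal E(B)+\eta R^{-2}\mathcal E(B^+)+Y_B\ \text{ for all }P,B\quad\Longrightarrow\quad S\le\frac{\mathbb EY_B}{L^2}.\tag{7}$$

## 4. Sliding Strips: the Two Exceptional Cost Ratios

In this section $\delta\in\{0,\frac12\}$.

### 4.1 Upper Bound

Cut $\Omega$ into horizontal strips congruent to $[0,T]\times[-\frac12,\frac12+\delta]$, and cut each strip into rectangles. The rectangle between abscissas $x$ and $x+l$ has facilities at $(x,0)$ and $(x+l,0)$, shared with its neighbors. If $\delta=\frac12$, it has a third facility at $(x+\frac l2,\frac l2)$, visited between the other two, so the tour zigzags. Each rectangle serves its own customers. Joining the strips and serving the leftover border costs $O(T)$.

For $l=1$, the unit squares fill the strip exactly and there is no excess in it. For $l=1+\varepsilon$, apply (4) to a long strip of identical rectangles. By mirror symmetry, each customer there has a nearest facility in its own rectangle. When $\delta=\frac12$ the steps are exactly diagonal, so $\psi=O(\varepsilon^2)$ by (5). The three integrands in (4) are $O(|\varepsilon|)$, and are supported on area $O(|\varepsilon|)$ per rectangle. The continuous cost of a rectangle is therefore its area plus $O(\varepsilon^2)$.

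Divide each strip into blocks of length $3k$, and give each block two options:

- All $3k$ rectangles have width 1.
- The first $k$ have width $1+\frac1{4k}$, the next $k$ have width 1, and the last $k$ have width $1-\frac1{4k}$.

The ends of the block do not move, so each block can choose separately. The continuous costs of the two options differ by $O(1/k)$.

Let $h$ be the difference between their outbound costs per unit demand. The middle third is shifted by $\frac14$, so $\int h^2\asymp k$. Thus $G(h)$ has mean zero, variance of order $k/n$, and fourth moment $O(k^2/n^2)$. Hölder's inequality gives $\mathbb E|G(h)|\gtrsim\sqrt{k/n}$.

Choosing the cheaper option therefore saves at least $K^{-1}\sqrt{k/n}-K/k$ per block in expectation. With $k$ a large multiple of $n^{1/3}$, we obtain $S\gtrsim n^{-2/3}$.

### 4.2 Lower Bound

In a regular layout the tiles nearly tile the plane. Their horizontal positions modulo $a$ must then vary slowly along horizontal lines, and likewise vertically. When $\delta=\frac12$, we must also know which tile corners are facilities. Lemma 2(iii) shows that boundary data determine this. These observations give the following estimate.

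**Lemma 6.** *For $\delta\in\{0,\frac12\}$, there are constants $R$ and $\beta>0$ such that $\mathbb EU_B\lesssim\ell^{3/2}/\sqrt n$ for every box of side $\ell$.*

Take $b$ to be a constant so small that $Kb/\beta\le R^{-2}$ in Lemma 5. By Lemma 6, the hypothesis of Lemma 5 holds for some $L\asymp n^{1/3}$. Apply (7) with $\eta=1$ and $Y_B=Y+(U_B)_+$. Lemma 3 gives $\mathbb EY_B\lesssim1$, so $S\lesssim n^{-2/3}$. We have proved the first line of (3).

**Proposition 1.** *Under the $L_1$ metric, if $C=0$ or $64C^3=9c\lambda f^2$, then $S=\Theta(\nu^{-2/3})$ as $\nu\to\infty$.*

## 5. Interlocking Hexagons: All Other Cost Ratios

In this section $\delta\notin\{0,\frac12\}$. Let $L$ be a power of two with $L^2\asymp n(\log n)^{-3/2}$, and put

$$V=\frac{L^2\log n}n\asymp(\log n)^{-1/2},\qquad\kappa=\frac1{\pi\sqrt{(1-\delta)(1+3\delta)}}.$$

Note that $L/\sqrt n\asymp(\log n)^{-3/4}=o(V)$.

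We consider deformed lattices $\Lambda+u=\{i+u(i)\}$, routed along $v_3$. Write $u=(u^1,u^2)=(t+r,\,t-r)$, so that $t$ is the displacement along the route and $r$ the displacement across it. With $\nabla_ju(i)=u(i+v_j)-u(i)$, define

$$D(u)=\sum_i\big(|\nabla_1u|^2+|\nabla_2u|^2\big),$$

$$q_M(u)=\sum_i\Big(\tfrac a2(\nabla_1u^1)^2+\tfrac a2(\nabla_2u^2)^2+\delta(\nabla_3t)^2+M(\nabla_3r)^2\Big).$$

On a finite set of sites, the sums run over the edges inside that set.

**Lemma 7.** *Suppose all $\|\nabla_ju\|\le\theta$, where $\theta$ is small and $M\theta\le\delta^2$.*

*(i) Each term of $q_M$, multiplied by $1-K\theta$, is at most the mass of a part of $\mathcal E$ within distance 2 of its facility. Different terms use disjoint parts.*

*(ii) If $r\equiv0$, the excess of a set is at most the sum of the terms of $q_M+K\theta D$ at facilities within a bounded distance of it.*

Next we linearize the random gain. Two lattice points within distance $\frac12$ of $x$ differ by $\pm v_1$, $\pm v_2$ or a multiple of $v_3$, so they differ in both coordinates. Hence, for almost every $x$, the nearest point $i(x)\in\Lambda$ is unique, and so is the coordinate $j$ that attains $\|x-i(x)\|$. With $e_j$ the $j$th unit vector, put

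$$\Gamma(x)=-2\operatorname{sign}(x_j-i(x)_j)\,e_j,\qquad\rho_u=d_{\Lambda+u}-d_\Lambda-\Gamma\cdot u(i(\cdot)).$$

The vectors $\xi_i=G(\Gamma1_{V_i})$ are independent and centered. Since $\Lambda$ is symmetric in the two coordinates, their covariance is $(2A/n)\,\mathrm{Id}$.

For a box $B$ of side $\ell$, let $i_0$ be a lattice point nearest its center. Define the *patch*

$$I(B)=\{i_0+k_1v_1+k_2v_2:|k_1|,|k_2|\le K_0\ell\},$$

where the integer $K_0$ is fixed so that its convex hull contains the $10\ell$-neighborhood of $B$. Let $I^*(B)$ be the patch with $2K_0$ in place of $K_0$.

If $\|u\|\le\theta$ everywhere, then $\rho_u$ vanishes outside a fixed periodic set whose area $\epsilon(\theta)$ per cell tends to zero with $\theta$. Moreover, $\rho_u$ is Lipschitz in the nearby values of $u$. Lemma 4 gives, for $B$ of side $L$ and with $D$ taken on $I^*(B)$,

$$\mathbb E\sup_{\|u\|\le\theta}\big[\pm G(\rho_u1_B)-yD(u)\big]\lesssim\frac{\epsilon(\theta)}yV+o(V).\tag{8}$$

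### 5.1 Upper Bound

We move facilities only along their routes, so $r=0$. Then $q_M=\langle t,\mathcal Qt\rangle$ for a translation-invariant operator $\mathcal Q$. Its Fourier symbol vanishes only at the origin, where it has leading part

$$Q(\omega)=\tfrac a2(\omega_1^2+\omega_2^2)+\delta(\omega_1+\omega_2)^2.$$

This form has determinant $(1-\delta)(1+3\delta)/4$, so $(2\pi)^{-2}\int_{|\omega|=1}Q^{-1}=\kappa$. By integration in polar coordinates, the diagonal entry of $(\mathcal Q+L^{-2})^{-1}$ is $g_L=\kappa\log L+O(1)$.

Put $X_i=\xi_i^1+\xi_i^2$, which has variance $4A/n$ and fourth moment $O(n^{-2})$. Define the stationary field

$$t=\tfrac12(\mathcal Q+L^{-2})^{-1}X.$$

Then $\mathbb E[X_0t(0)]=2Ag_L/n$. By Parseval's identity, the mean of $q_M$ per site is at most $Ag_L/n$, and $\mathbb E\,t(0)^2\lesssim L^2/n\to0$.

Fix a small $\theta$, and let $\tilde t$ be $t$ clipped to $[-\theta,\theta]$. Clipping increases no increment. To bound its effect on the gain, write $t(0)=\frac12g_LX_0+t'$ with $t'$ independent of $X_0$. Any function of $t'$ is uncorrelated with $X_0$, so

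$$\big|\mathbb E[X_0(t(0)-\tilde t(0))]\big|\le g_L\,\mathbb E\big[X_0^2\,1_{\max(|t(0)|,|t'|)>\theta}\big]=o(\log n/n).$$

The last step is the Cauchy–Schwarz inequality.

Use the facilities $i+\tilde t(i)(1,1)$ within distance 2 of $\Omega$, and join the rows at cost $O(T)$. Per unit area and in expectation:

- the linear gain is $2g_L/n-o(\log n/n)$;
- the excess is at most $(1+K\theta)g_L/n$, by Lemma 7(ii);
- the remainder loses at most $(K\sqrt{\epsilon(\theta)}+o(1))\log n/n$, by (8) with $y=\sqrt{\epsilon(\theta)}$.

We have $\log L\sim\frac12\log n$. Applying (4), and letting $n\to\infty$ and then $\theta\to0$, gives

$$S\ge\big(\tfrac\kappa2-o(1)\big)\frac{\log n}n.\tag{9}$$

### 5.2 Lower Bound

We first show that regular layouts are deformed lattices.

**Lemma 8.** *There are constants $R$ and $\beta_0>0$ with the following property. Let $P$ be $\beta$-regular on a box $B$ of side $\ell$, with $\beta\le\beta_0$. After a reflection of $B$ if necessary, $P$ contains a deformed lattice indexed by $I^*(B)$, which includes every facility within distance 5 of the convex hull of $I(B)$. It satisfies $\|u(i_0)\|\le1$ and $D(u)\lesssim\mathcal E(B^+)$. Furthermore,*

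$$\mathbb EU_B\lesssim\frac\ell{\sqrt n}\Big(1+\sqrt{\beta\log2\ell}\Big).$$

Take $\beta=(\log n)^{-1/4}$. By Lemma 8, Lemma 5 applies with $b\asymp(\log n)^{-3/8}=o(\beta)$. On a box of side $L$, every irregular layout therefore satisfies

$$G_B(P)\le o(1)\,\mathcal E(B^+)+Y,\qquad\mathbb EY=o(V).$$

For regular layouts we have a sharp estimate.

**Lemma 9.** *Let $B$ have side $L$, let $\beta=(\log n)^{-1/4}$, and fix $\eta\in(0,\frac14)$. Let $Y'$ be the supremum of*

$$G_B(P)-(1-\eta)\mathcal E(B)-\eta R^{-2}\mathcal E(B^+)$$

*over $\beta$-regular $P$. Then $\displaystyle\limsup_{n\to\infty}\frac{\mathbb EY'}V\le\frac{1+\eta}{1-2\eta}\cdot\frac\kappa2$.*

Apply (7) with $Y_B=Y+Y'_+$. By Lemma 3, $\mathbb EY'_+\le(\mathbb EY')_++o(V)$. Letting $n\to\infty$ and then $\eta\to0$ gives the reverse of (9). Substituting $n=\nu/A$ yields the second line of (3).

**Proposition 2.** *Under the $L_1$ metric, fix cost coefficients with $C>0$ and $64C^3\ne9c\lambda f^2$, and define $\delta$ by (2). As $\nu\to\infty$,*

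$$S=\left(\frac{1+\delta}{2\pi}\sqrt{\frac{1-\delta}{1+3\delta}}+o(1)\right)\frac{\log\nu}\nu.$$

## 6. Conclusion

This paper determines how far the rectilinear optimum of Xie and Ouyang can be improved for dense Poisson customers. A layout fixed in advance has expected cost at least $z^*$ per area, so $S$ is also the value of knowing where the customers are. For most cost ratios, moving facilities along straight routes captures the whole saving to leading order. At $\alpha=45^\circ$, sliding zigzag routes give a saving of larger order.

Several questions remain. We have not found the constants in Proposition 1. Proposition 2 holds for fixed $\delta$, and we claim no uniformity near the exceptional values. The transition there may matter in practice, since the rectilinear example of Xie and Ouyang has $\alpha=44.5^\circ$. The Euclidean location-routing problem is not treated here.

## References

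Ajtai, M., Komlós, J., Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4.

Ambrosio, L., Stra, F., Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields* 173.

Beardwood, J., Halton, J. H., Hammersley, J. M. (1959). The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55.

Boyle, M., Lind, D. (1997). Expansive subdynamics. *Trans. Amer. Math. Soc.* 349.

Caracciolo, S., Lucibello, C., Parisi, G., Sicuro, G. (2014). Scaling hypothesis for the Euclidean bipartite matching problem. *Physical Review E* 90.

Carlsson, J. G., Jia, F. (2015). Continuous facility location with backbone network costs. *Transportation Science* 49.

Chen, X., Xie, W. (2026). Asymptotic optimality of hexagonal layouts in Euclidean location-routing. arXiv:2611.38388.

Fisher, M. L., Hochbaum, D. S. (1980). Probabilistic analysis of the planar $K$-median problem. *Mathematics of Operations Research* 5.

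Imry, Y., Ma, S. (1975). Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters* 35.

Larkin, A. I. (1970). Effect of inhomogeneities on the structure of the mixed state of superconductors. *Soviet Physics JETP* 31.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*.

Papadimitriou, C. H. (1981). Worst-case and probabilistic analysis of a geometric location problem. *SIAM Journal on Computing* 10.

Stein, S. (1990). The notched cube tiles $\mathbb R^n$. *Discrete Mathematics* 80.

Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probability Theory and Related Fields* 118.

Xie, W., Ouyang, Y. (2015). Optimal layout of transshipment facility locations on an infinite homogeneous plane. *Transportation Research Part B* 75. arXiv:1401.2415.

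Zemel, E. (1984). Probabilistic analysis of geometric location problems. *Annals of Operations Research* 1.

## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 1

Let $\delta>0$, and let $E_i^s$ be the $s$-square of $p_i$. For $v=p_{i+1}-p_i$, the definition of $\psi$ reads

$$f_\delta+\delta^2\|v\|=\psi(v)+\int_0^1|E_{i+1}^s\setminus E_i^s|\,ds.\tag{10}$$

The indicators of the sets $E^s_{i+1}\setminus E^s_i$ sum to $m_s$, except on $\bigcap_iE_i^s$, where they sum to $m_s-1$. Put $\vartheta=\int_0^1|\bigcap_iE_i^s|\,ds\le\frac13$. Sum (10) over the tour, and use

$$\int_0^1m_s\,ds=W+(1-d_P)_+,\qquad d_P+(1-d_P)_+=1+(d_P-1)_+.$$

This gives (4). Summing (10) only over the $p_{i+1}$ in a unit square bounds $f_\delta$ times their number by $2\mathcal E(E)+\int_E(W+1)$. For $\delta=0$, use $f_0=\int_0^1|E_i^s|\,ds$ in place of (10).

Formula (5) follows by direct integration, since $f_\delta-\frac13+\delta^2a=-\frac13\delta^3$. For $\|v\|\ge1$ the integral in $\psi$ vanishes, so $\psi(v)\ge\frac23\delta^3$. ∎

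### A.2 Proof of Lemma 2

(i) By Lemma 1, the number of facilities in each bounded set stays bounded, and the steps at those facilities approach $(\pm a,\pm a)$. A diagonal argument gives a limit. The functions $d_P$ converge, and the counts $m_s(x)$ converge for almost every $(x,s)$, so the limit has zero excess. In particular, its facilities are unbounded. No limit route is a finite cycle, since such a cycle would be the whole tour.

For (ii) and (iii), note three properties of a perfect layout. All steps are $(\pm a,\pm a)$, the closed unit squares cover the plane, and $m_s\le1$ almost everywhere. No route reverses, since $p_{i+1}=p_{i-1}$ gives two runs near that point for small $s$. Hence $\|p_{i+1}-p_{i-1}\|=2a$. If $a\ge\frac12$, it follows that runs have at most two stops, so

$$\text{two unit squares overlap only if their facilities are consecutive.}\tag{11}$$

(ii) Suppose a route turns, say $p_0=0$ and $p_{\pm1}=(\pm a,a)$.

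If $a<\frac12$, the unit squares of $p_{\pm1}$ overlap above that of $p_0$. This gives two runs, a contradiction.

If $a>\frac12$, they leave a slot of width $2a-1<1$. Take a generic point $x$ in the slot, just above $(0,\frac12)$. The unit square covering $x$ must overlap that of $p_1$ or $p_{-1}$. By (11), its center is one of $(0,2a)$, $(\pm2a,0)$, $(\pm2a,2a)$. None of these squares contains $x$, again a contradiction.

So all routes are straight. Their staircase strips have disjoint interiors and cover the plane. They are therefore parallel, and adjacent strips share a whole boundary. For routes along $v_3$, this forces the offset between adjacent routes to be $\pm v_1$ modulo $v_3$.

(iii) Each unit square is a union of four tiles: its own three and one of the previous stop. Let $0\in P$. The south-west quarter of its square is also a tile of $P'$, so one of its corners $p$ is a facility of $P'$.

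Suppose $p\ne0$. Then $p$ lies in the half-plane, so $p\in P$, and (11) forces $p=(-\frac12,-\frac12)$. By (11), each layout has exactly two facilities among the four points $p+(\pm\frac12,\pm\frac12)$. Three of these points lie in the half-plane, where the layouts agree. They therefore agree at the fourth, which is $0$. ∎

### A.3 Proof of Lemma 3

Adding a customer changes $U$ by at most $H/n$. Split the process on the square into $J$ independent layers of equal intensity, and reveal them in turn. The $j$th martingale difference of $U$ has absolute value at most $(H/n)(N_j+n\ell^2/J)$, where $N_j$ counts layer $j$. Its conditional exponential moment at $s\ge0$ is therefore at most

$$1+\frac{n\ell^2}J\big(e^{sH/n}-1-sH/n\big)+O(J^{-2}).$$

Letting $J\to\infty$ gives $\mathbb Ee^{s(U-\mathbb EU)}\le e^{s^2\sigma^2}$ for $0\le s\le n/H$.

For the first claim, take $s=1/\sigma$ and use $x_+\le\sigma e^{x/\sigma-1}$. For the second, bound the maximum by $s^{-1}\log\sum_je^{sU_j}$ and take $s=\sqrt{\log k}/\sigma$. ∎

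### A.4 Proof of Lemma 4

By Jensen's inequality, we may replace $dx$ by an independent copy of $\mu$. Then $G(h)$ becomes $n^{-1}\sum_X\varepsilon_Xh(X)$, for a Poisson process of intensity $2n$ with independent signs $\varepsilon_X$. Condition on the points.

For independent signs, $\max_j|b_j|\le\mathbb E|\sum_j\varepsilon_jb_j|$. Hence, for $X$ in cell $i$ and any bounded functional $\Phi$,

$$\begin{aligned}2\,\mathbb E\sup_h[\Phi(h)+\varepsilon_Xh(X)]&=\sup_{h,h'}[\Phi(h)+\Phi(h')+h(X)-h'(X)]\\&\le\mathbb E\sup_{h,h'}\Big[\Phi(h)+\Phi(h')+K\Big|\sum_j\varepsilon_j\big(F^j(i)-F'^j(i)\big)\Big|\Big]\\&=2\,\mathbb E\sup_h\Big[\Phi(h)+K\sum_j\varepsilon_jF^j(i)\Big].\end{aligned}$$

The last step uses the symmetry between $h$ and $h'$.

Make this replacement at each point in turn. It remains to bound $\mathbb E\sup_{|F|\le H}[\langle\zeta,F\rangle-yD_j(F)]$ for each $j$, where the $\zeta_i$ are independent and centered with variance $O(\epsilon/n)$.

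Split $F$ into its projection on $\ker D_j$ and the rest. The kernel consists of the constants in the first case, and of the functions constant on each of $k$ lines in the second. It contributes $O(Hk/\sqrt n)$ or $O(Hk^{3/2}/\sqrt n)$, respectively.

By completing the square, the rest contributes $O(\epsilon\operatorname{tr}D_j^\dagger/(yn))$, where $\dagger$ denotes the pseudoinverse. In the cosine basis, the eigenvalues are of order $(l_1^2+l_2^2)/k^2$ or $l_1^2/k^2$, with $0\le l_1,l_2<k$. The traces are thus $O(k^2\log2k)$ and $O(k^3)$. ∎

### A.5 Proof of Lemma 5

Subdivide $B_0$ dyadically, stopping at regular boxes and at unit boxes. At each scale, at most $R^2\mathcal E(B_0^+)/\beta$ boxes are irregular. At most four times as many are terminal.

Give a regular terminal box of side $\ell$ the allowance $2b\sqrt{\ell/L}$, and an irregular unit box the allowance $2b$. The allowances sum to $O(b/\beta)\,\mathcal E(B_0^+)$.

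For a unit box, let $U_B^0$ be the supremum of $G_B$ over all layouts. Approximating the 2-Lipschitz functions $d_P$ by step functions of mesh about $n^{-1/4}$ gives $\mathbb EU_B^0\le Kn^{-1/4}\le b$. Put

$$Y=\sum_{\text{dyadic }B\subset B_0}\big(U_B-2b\sqrt{\ell/L}\big)_++\sum_{\text{unit }B\subset B_0}(U_B^0-2b)_+.$$

This bounds the total gain beyond the allowances. By Lemma 3 and $b\ge L/\sqrt n$,

$$\mathbb EY\lesssim\sum_{\ell}\frac{L^2}{\ell^2}\cdot\frac\ell{\sqrt n}\,e^{-\frac12\sqrt{L/\ell}}+\frac{L^2}{\sqrt n}e^{-L/2}\lesssim\frac L{\sqrt n}.\qquad∎$$

### A.6 Proof of Lemma 6

We work within a bounded distance of $B$. We take $R$ large enough that $B^+$ contains every neighborhood used, and $\beta$ small.

*Step 1: the tiles nearly tile.* Let $J(x)$ be the number of tiles containing $x$. For a unit square $E$ with 2-neighborhood $E'$, we claim that

$$\Big(\int_E|J-1|\Big)^2\lesssim\mathcal E(E').\tag{12}$$

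By Lemma 1, boundedly many facilities are near $E$. So the functions $s\mapsto\int_E(m_s-1)_+$ on $(0,1]$ and $s\mapsto|E\cap\{d_P>s\}|$ on $[1,2)$ are bounded and Lipschitz. Their integrals are at most $\mathcal E(E)$, so their values at $s=1$ are $O(\sqrt{\mathcal E(E)})$. This proves (12) with $m_1$ in place of $J$.

For $\delta=0$ we have $J=m_1$. For $\delta=\frac12$, formula (5) puts each nearby step within $O(\sqrt\psi)$ of $(\pm a,\pm a)$. The tiles of $p_{i+1}$ thus differ from $E^1_{i+1}\setminus E^1_i$ by area $O(\sqrt\psi)$, and (12) follows.

In particular, tile centers are at least $0.99a$ apart.

*Step 2: phase fields.* Put $e(s)=\exp(2\pi\mathrm is/a)$. Fix a smooth probability density $\varphi$ supported in $\|x\|\le a/100$. Writing $o$ for the center of a tile, define

$$w_j=\varphi*\sum_{\text{tiles}}e(o_j)1_{\text{tile}},\qquad j=1,2.$$

On the two sides $x_j=o_j\pm a/2$ of a tile, we have $e(o_j)=-e(x_j)$. Hence, as distributions,

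$$\partial_j\sum_{\text{tiles}}e(o_j)1_{\text{tile}}=-e(x_j)\,\partial_j(J-1).$$

Integration by parts and (12) give

$$|\partial_jw_j(x)|^2\lesssim\mathcal E\big(x+[-3,3]^2\big).\tag{13}$$

*Step 3: the fields locate the tiles.* Let $\mathcal G=\frac a{50}\mathbb Z^2$. For regular layouts $P,P'$, let $\Delta(x)$ be the largest value of $|w_j(g)-w'_j(g)|$ over $j$ and over $g\in\mathcal G$ with $\|g-x\|\le3$. We claim that if $\Delta(x)\le\frac12$, then each tile center $o$ of $P$ within distance 2 of $x$ is within $\Delta(x)$ of a tile center of $P'$.

By Step 1, whenever a tile center $o$ is within $0.45a$ of $g$, we have $w_j(g)=e(o_j)$ exactly. Take $g\in\mathcal G$ nearest to $o$. Then

$$\operatorname{Re}\sum_jw_j(g)\overline{e(g_j)}>1.9.$$

Suppose $P'$ has no center within $0.45a$ of $g$. Each tile contributing to $w'(g)$ then has a coordinate with $0.45a<|o'_j-g_j|\le0.51a$. The total weight $\varphi*J'(g)$ is at most 2, by (12). The corresponding sum for $P'$ is therefore at most $2(1+\cos0.9\pi)<0.1$. This contradicts $\Delta(x)\le\frac12$.

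So $w'_j(g)=e(o'_j)$ for some center with $\|o-o'\|<a/2$, and then $|o_j-o_j'|\le|e(o_j)-e(o'_j)|$. This proves the claim.

For $\delta=0$, tile centers are facilities, so

$$|d_P(x)-d_{P'}(x)|\lesssim\Delta(x)\quad\text{on }B.\tag{14}$$

*Step 4: classes for $\delta=\frac12$.* We split the regular layouts into $e^{O(\ell)}$ classes, within each of which (14) holds. The argument is in the spirit of the expansive directions of Boyle and Lind (1997).

Call a facility $p$ of $P$ or $P'$ *matched* if the other layout has a facility $p'$ within $\frac1{10}$ of it. Then $p$ and $p'$ have tiles in a common quarter, and the centers of these tiles differ by $p-p'$. By Step 3 and the separation of centers,

$$\|p-p'\|\le\Delta(x)\quad\text{if }\|p-x\|\le1\text{ and }\Delta(x)\le\tfrac1{10}.\tag{15}$$

For suitable constants $R_0$, $\theta$ and $\beta$, the following rule holds. Suppose $\Delta\le\theta$ within distance $R_0$ of a facility $p$, and every facility in that range with smaller coordinate sum is matched. Then $p$ is matched.

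If the rule failed for all constants, we could take counterexamples with $R_0\to\infty$ and $\theta,\beta\to0$, translated so that $p=0$. By Lemma 2(i), Step 3 and (15), their limits would contradict Lemma 2(iii).

Let $B'$ be the 2-neighborhood of $B$, and let $B''$ be the $(R_0+3)$-neighborhood of $B'$. The class of $P$ records two kinds of data.

- It records which squares of a grid of mesh $\frac1{10}$ contain a facility of $B''\setminus B'$. There are $e^{O(\ell)}$ possibilities.
- For each line of $\mathcal G$ in direction $j$ across $B''$, of length $\ell''$, it records the least integer $k>9\theta^{-2}\ell''\int|\partial_jw_j|^2$. It also records the values of $w_j$ at $k$ equally spaced points, up to a cell of diameter $\theta/3$. By (13), these integers sum to $O(\ell)$, so there are again $e^{O(\ell)}$ possibilities.

For two layouts in one class, Cauchy–Schwarz gives $|w_j-w'_j|\le\theta$ on $\mathcal G\cap B''$. All facilities of $B''\setminus B'$ are matched. An unmatched facility of $B'$ with least coordinate sum would violate the rule, so those of $B'$ are matched too. Now (15) gives (14).

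*Step 5.* Apply the second case of Lemma 4 within each class, using a single class if $\delta=0$. The cells are unit squares. The features are the real and imaginary parts of $w_j(i+g)$, for $g\in\mathcal G$ with $\|g\|\le4$. By (13), their squared increments in direction $j$ sum to $O(1)$.

Taking $y=\ell^{3/2}/\sqrt n$ bounds the expected supremum in each class by $O(\ell^{3/2}/\sqrt n)$. By Lemma 3, the maximum over $e^{O(\ell)}$ classes adds a term of the same order. ∎

### A.7 Proof of Lemma 7

For a tour edge, (5) gives

$$\psi(v_3+\nabla_3u)=(1+O(\theta))\big[\delta(\nabla_3t)^2+\delta^2|\nabla_3r|\big],$$

and $\delta^2|\nabla_3r|\ge M(\nabla_3r)^2$.

In $\Lambda$, squares of different routes touch along segments of length $a$, one for each edge $(i,i+v_j)$ with $j=1,2$. No third square meets the interior of such a segment. After deformation, the two facing sides are separated by the signed distance $g=\nabla_ju^j(i)$.

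Take the thin rectangle between these sides, and trim $K\theta$ from each end so that no other square interferes. If $g>0$, the excess density there is $d_P-1$. If $g<0$, it is $W$. In both cases it equals twice the distance to the nearer of the two sides. Its integral is $(a-O(\theta))g^2/2$. The trimmed rectangles are disjoint, which proves (i).

For (ii), note that each route is monotone in both coordinates, so it contributes at most one run at any point. Let $s$ be the largest increment of $u$ within a bounded distance of a given segment. The layout there is within $O(s)$ of a translate of $\Lambda$. The excess density is therefore $O(s)$, and it vanishes outside an $O(s)$-neighborhood of the segments. The computation above applies except within $O(s)$ of their endpoints, where the mass is $O(s^3)$. These errors sum to $O(\theta D)$. ∎

### A.8 Proof of Lemma 8

Fix a small $\theta$. By Lemma 2(i) and (ii), there are $R_0$ and $\beta_0$ with the following property. If the excess within distance $R_0$ of a point is at most $\beta_0$, then within distance 10 of it the facilities and tour edges correspond, up to error $\theta$, to a translate of $\Lambda$ or of its mirror image. Neighboring points have the same orientation, which we may take to be that of $\Lambda$.

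Take $R$ large. Every facility $p$ that we meet then has unique neighbors within $2\theta$ of $p\pm v_1$ and $p\pm v_2$, and these moves commute. Starting from a facility nearest to $i_0$, they define facilities $i+u(i)$ for $i\in I^*(B)$.

The piecewise affine interpolation of $u$ has Lipschitz constant $O(\theta)$. So the map $x\mapsto x+u(x)$ is injective, and its image contains the $8\ell$-neighborhood of the hull of $I(B)$. By the local correspondence, every facility within distance 5 of that hull is labeled.

On each lattice triangle, the terms of $q_1$ control all increments of $u$. Lemma 7(i) therefore gives $D(u)\lesssim q_1(u)\lesssim\mathcal E(B^+)$.

To bound $U_B$, use the cells $V_i$ and the features $d_P(i+g)$, for $g\in\frac a{100}\mathbb Z^2$ with $\|g\|\le3$. The difference $|d_P(x+v_j)-d_P(x)|$ is at most $2\|\nabla_ju\|$ at some facility near $x$. Hence each feature $F$ has $D(F)\lesssim\beta$.

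It remains to check the Lipschitz condition of Lemma 4. Let $\Delta$ be the largest difference between the features of $P$ and $P'$ at $i$. We may assume $\Delta\le a/100$, since $0\le d_P\le2$. A facility $p\in P$ within distance 2 of $i$ then has a facility $p'\in P'$ within $a/50$ of it.

Facilities of one layout are at least $0.9a$ apart. So at the sample point $x$ nearest to $p+\frac a4e_j$, we have $d_P(x)=2(x_j-p_j)$ and $d_{P'}(x)=2(x_j-p'_j)$. Hence $\|p-p'\|\le\Delta/2$, and by symmetry $|d_P-d_{P'}|\le\Delta$ on $V_i$.

Apply Lemma 4 with $y=\ell\sqrt{\log(2\ell)/(\beta n)}$, and combine the two orientations by Lemma 3. ∎

### A.9 Proof of Lemma 9

Fix $M\ge1$ and a small $\theta$. Take $u$ on $I^*=I^*(B)$ from Lemma 8, so that $D(u)\lesssim\beta\to0$.

*Step 1: decomposition.* Let $I_1\subset I_2$ be lattice patches with $k_1$ and $k_2$ sites per side. Apply the discrete Poincaré inequality along a chain of patches whose sides at most double. The means of $u$ then satisfy

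$$|\bar u_{I_1}-\bar u_{I_2}|\lesssim\log(2k_2/k_1)\,D(u|_{I_2})^{1/2}.\tag{16}$$

In particular, $\|u\|\lesssim\log n$ everywhere.

Let $q_M^\circ$ be $q_M$ restricted to the sites of $B$ at distance at least $\log^2n$ from its boundary. By Lemmas 7(i) and 8, there is $y=y(\eta)>0$ such that, for large $n$,

$$(1-\eta)\mathcal E(B)+\eta R^{-2}\mathcal E(B^+)\ge(1-2\eta)q_M^\circ(u)+2yD(u).$$

Classify layouts by their orientation and by the point $\tau\in\frac\theta2\mathbb Z^2$ nearest to $\bar u_{I^*}$. There are $O(\log^2n)$ classes. By Lemma 3, maximizing over them adds $O(L\sqrt{\log\log n/n})=o(V)$.

Fix a class. Replace $\Lambda$ by $\Lambda+\tau$ and $u$ by $u-\tau$, so that $\|\bar u_{I^*}\|\le\theta/4$. Let $\tilde u$ be $u$ clipped coordinatewise to $[-\theta,\theta]$, and define $h_P$ on $B$ by

$$d_P=d_\Lambda+\rho_{\tilde u}+h_P+\Gamma\cdot u(i(\cdot)).$$

The gain from $d_\Lambda$ has mean zero. Since $D(\tilde u)\le D(u)$, inequality (8) bounds the expected supremum of $G(\rho_{\tilde u}1_B)-yD(u)$ by $K\epsilon(\theta)V/y+o(V)$, with $K$ independent of $\theta$. We treat the last two terms in turn.

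*Step 2: large displacements.* Cut $B$ into boxes $B'$ of side $\ell\asymp L/\log^4n$. If $\|u\|\le\theta$ on $I^*(B')$, then $h_P=0$ on $B'$, because facilities labeled outside that patch are too far away.

By (16), the mean of $u$ on $I^*(B')$ differs from $\bar u_{I^*}$ by $O(\sqrt\beta\log\log n)=o(1)$. A second use of (16) shows that $h_P\not\equiv0$ on $B'$ forces

$$D(u|_{I^*(B')})\gtrsim\theta^2/\log^2n.$$

The patches have bounded overlap, so each layout has only $O(\log^2n)$ such boxes.

On any $B'$, the function $h_P$ is $O(\log n)$. It is Lipschitz in the features of A.8 together with the nearby values of $u$ and $\tilde u$. All these features are $O(\log n)$ and have $D\lesssim1$. Lemmas 4 and 3 give

$$\mathbb E\max_{B'}\sup_P\big(G(h_P1_{B'})\big)_+\lesssim\frac{\ell\log n\sqrt{\log\log n}}{\sqrt n}.$$

After multiplication by $O(\log^2n)$, this is still $o(V)$.

*Step 3: the linear term.* This term is $\sum_i\xi_i\cdot u(i)$, where now $\xi_i=G(\Gamma1_{V_i\cap B})$ has covariance at most $(2A/n)\,\mathrm{Id}$. The mean of $u$ contributes $O(L/\sqrt n)=o(V)$.

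Let $\mathcal L$ be the matrix of $(1-2\eta)q_M^\circ+yD$ on $I^*$. Its kernel consists of the constants. By completing the square, the remaining expected supremum is at most

$$\tfrac14\,\mathbb E\langle\xi,\mathcal L^\dagger\xi\rangle\le\frac A{2n}\sum_{i:\,V_i\cap B\ne\emptyset}\operatorname{tr}(\mathcal L^\dagger)_{ii}.\tag{17}$$

Put $m=(\log n)^{3/4}L^{-2}$. Then $\mathcal L^\dagger\le(\mathcal L+m)^{-1}+m(\mathcal L^\dagger)^2$. Since $\mathcal L\ge yD$, the eigenvalues in A.4 give $\operatorname{tr}(\mathcal L^\dagger)^2\lesssim L^4$. So the last matrix contributes $o(V)$ to (17).

The normalized cosine eigenvectors have entries $O(1/L)$. Hence every diagonal entry of $(\mathcal L+m)^{-1}\le(yD+m)^{-1}$ is $O(\log L)$. The sites within $L(\log n)^{-1/4}$ of $\partial B$ therefore also contribute $o(V)$.

Choose a cutoff $\chi$ with values in $[0,1]$ and increments $O((\log n)^{1/4}/L)$. Let it equal 1 on all the remaining sites, and vanish outside $B$ and within $2\log^2n$ of $\partial B$. For large $n$, the product rule gives, on the infinite lattice,

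$$q_M(\chi u)+L^{-2}\sum_i|\chi u|^2\le\frac{1+\eta}{1-2\eta}\,\langle u,(\mathcal L+m)u\rangle.$$

For a positive definite matrix $H$, we have $(H^{-1})_{xx}=\max_uu(x)^2/\langle u,Hu\rangle$. At the remaining sites, the diagonal entries of $(\mathcal L+m)^{-1}$ are thus at most $\frac{1+\eta}{1-2\eta}$ times those of $(q_M+L^{-2})^{-1}$ on the infinite lattice.

In the variables $(t,r)$, the symbol of $q_M$ is positive definite away from the origin, with leading part

$$Q_M(\omega)=\begin{pmatrix}Q(\omega)&\frac a2(\omega_1^2-\omega_2^2)\\[2pt]\frac a2(\omega_1^2-\omega_2^2)&\frac a2(\omega_1^2+\omega_2^2)+M(\omega_1+\omega_2)^2\end{pmatrix}.$$

Since $|u|^2=2(t^2+r^2)$, a diagonal block of $(q_M+L^{-2})^{-1}$ has trace $2\kappa_M\log L+O(1)$, where

$$\kappa_M=(2\pi)^{-2}\int_{|\omega|=1}\operatorname{tr}Q_M^{-1}.$$

As $M\to\infty$, $\operatorname{tr}Q_M^{-1}$ decreases to $1/Q$ whenever $\omega_1+\omega_2\ne0$. Hence $\kappa_M\to\kappa$.

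The sum in (17) has $(1+o(1))L^2/A$ terms, and $\log L\sim\frac12\log n$. Combining the three steps,

$$\limsup_{n\to\infty}\frac{\mathbb EY'}V\le\frac{1+\eta}{1-2\eta}\cdot\frac{\kappa_M}2+\frac{K\epsilon(\theta)}y.$$

Letting $\theta\to0$ and $M\to\infty$ proves the lemma. ∎
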